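\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Maximum Volume Ellipsoids of Tall Polytopes in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the largest ellipsoid inside a polytope with $n$ constraints in $d$ dimensions can be approximated to any constant factor in \emph{volume} in time $\tO(nd^{1+\delta}+\poly(d))$, for every fixed $\delta>0$. The polytope need not be symmetric. Earlier algorithms take time at least $nd^2$, even for symmetric polytopes. We also reach high accuracy in time $\tO(nd^{3/2+\delta}+\poly(d))$, and the same bound holds for semidefinite programs with $n$ rank-one constraints. We follow a central path and revisit a constraint only when its slack changes. To find these constraints, we compress a group of rank-one constraints into a single rank-one matrix, and we show that the optimality conditions of the path control the resulting error.
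\end{abstract}

\section{Introduction}

The \emph{John ellipsoid} of a polytope $P=\{u\in\R^d: a_i^\top u\le1,\ i\in[n]\}$ is the ellipsoid $Q^*\subseteq P$ of maximum volume. By John's theorem \cite{Joh48}, dilating $Q^*$ about its center by a factor of $d$ covers $P$, and a factor of $\sqrt d$ is enough when $P$ is symmetric. The classical computational problem \cite{KT93} is to find an ellipsoid $Q$ with
\begin{equation}\label{eq:volume}
Q\subseteq P\qquad\text{and}\qquad \vol(Q)\ge e^{-\eps}\vol(Q^*).
\end{equation}
We study it for \emph{tall} inputs, where the $n\times d$ matrix $A$ with rows $a_i$ has $n\gg\poly(d)$.

The guarantee \eqref{eq:volume}, for polytopes with no symmetry, is the one used by the method of inscribed ellipsoids in convex optimization \cite{TKE88}. The symmetric case is dual to D-optimal design, and it contains the problem of enclosing $n$ points in an ellipsoid of minimum volume. Todd's book \cite{Tod16} describes these connections and many applications.

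\subsection{John ellipsoids via sweeps over the input}

The fastest algorithms for tall inputs proceed in sweeps, each of which evaluates a quadratic form on all $n$ rows. For a symmetric polytope $P=\{u:\|Au\|_\infty\le1\}$, Cohen, Cousins, Lee and Yang \cite{CCLY19} use $O(\eps^{-1}\log(n/d))$ sweeps to find $Q$ with
\begin{equation}\label{eq:rounding}
Q\subseteq P\subseteq\sqrt{(1+\eps)d}\cdot Q .
\end{equation}
Later work made the sweeps cheaper \cite{SYYZ22,WY25}. In particular, Woodruff and Yasuda \cite{WY25} postpone accurate evaluations and then perform them in batches by fast rectangular matrix multiplication. They obtain \eqref{eq:rounding} with a leading cost of $O(\eps^{-1}nd\log(n/d))$. They ask for the optimal running time of the problem, and in particular whether $\tO(nd)+\tO(n)\poly(1/\eps)$ is possible.

These algorithms certify the volume only up to a factor of $e^{\eps d/2}$. To obtain \eqref{eq:volume} they must be run with accuracy $\eps/d$, which takes about $d/\eps$ sweeps. Algorithms with a better dependence on $\eps$ make even more sweeps. Cutting plane methods \cite{LSW15} make $\tO(d^2)$. The recent method of \cite{LYJ26} makes $O(d^2\log\log(1/\eps))$, after a setup whose length depends on the instance. Interior point methods take $\tO(n^{3.5})$ time \cite{KT93,Nem99,Ans02}. We know of no earlier algorithm that achieves \eqref{eq:volume} in $o(nd^2)$ time, even for constant $\eps$ and symmetric $P$.

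\subsection{Our results}

For constant $\eps$, we achieve \eqref{eq:volume} for every tall polytope in time almost linear in the size of $A$. For arbitrarily small $\eps$, the running time grows by at most $\sqrt d$ and logarithmic factors. Table~\ref{tab:results} compares these bounds with earlier ones.

\begin{table}[ht]
\caption{Time to achieve the volume guarantee \eqref{eq:volume} for dense tall inputs. We omit logarithmic factors, factors of $d^\delta$, and additive $\poly(d)$ terms. Earlier methods are given the benefit of Theorem~\ref{thm:fmm}.}
\label{tab:results}
\centering
\begin{tabular}{lll}
\toprule
 & Running time & Polytopes\\
\midrule
\cite{KT93,Nem99,Ans02} & $n^{3.5}$ & general\\
\cite{LSW15} & $nd^3$ & general\\
\cite{KY05,TY07} & $nd^3/\eps$ & symmetric\\
\cite{CCLY19,WY25} & $nd^2/\eps$ & symmetric\\
Theorem~\ref{thm:general} & $nd\cdot\min\{\eps^{-1/2},d^{1/2}\}$ & general\\
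\bottomrule
\end{tabular}
\end{table}

Throughout, $\delta>0$ is an arbitrary fixed constant, and the degree of $\poly(d)$ depends only on $\delta$. We write $\B$ for the Euclidean unit ball. The notation $\tO$ hides powers of $\log(nd/\eps)$, and of $\log R$ when a radius $R$ is given.

\subsubsection{John ellipsoids via lazy slacks}

\begin{Theorem}\label{thm:general}
Let $P=\{u: a_i^\top u\le1,\ i\in[n]\}$ satisfy $\B\subseteq P\subseteq R\B$ for a given $R$, and let $\eps\in(0,1]$. There is an algorithm that runs in time
\begin{equation}\label{eq:time}
\tO\big(nd^{1+\delta}\min\{\eps^{-1/2},d^{1/2}\}+\poly(d)\big)
\end{equation}
and, with probability $1-1/\poly(n)$, returns an ellipsoid satisfying \eqref{eq:volume}.
\end{Theorem}

The hypothesis on $P$ amounts to knowing an interior point and a bound on the aspect ratio. Neither is needed for the next result.

\begin{Theorem}\label{thm:symmetric}
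Let $\eps\in(0,1]$. Each of the following can be computed in time \eqref{eq:time}, with probability $1-1/\poly(n)$.
\begin{enumerate}
\item For $P=\{u:\|Au\|_\infty\le1\}$ with $A$ of rank $d$, a centered ellipsoid $Q$ that satisfies \eqref{eq:volume} and $P\subseteq\sqrt{d+\eps}\cdot Q$.
\item For $n$ points that affinely span $\R^d$, an enclosing ellipsoid whose volume is at most $e^\eps$ times the minimum.
\end{enumerate}
\end{Theorem}

Using the first part with accuracy $\min\{1,\eps d\}$ gives \eqref{eq:rounding} in time
\[
\tO\big(d^\delta(nd+n\sqrt{d/\eps})+\poly(d)\big)\le\tO\big(d^\delta(nd+n/\eps)+\poly(d)\big).
\]
For tall inputs, this answers the question of \cite{WY25} up to the factor $d^\delta$, and the time stays almost linear all the way down to $\eps=1/d$.

Our algorithm takes $\poly(d)$ short steps along a central path, and most steps read very little of the input. The barrier that defines the path uses only a random sample of the constraints. The others are imposed as hard constraints, somewhat as in Clarkson's algorithm \cite{Cla95}. A step therefore takes $\tO(\poly(d))$ time, apart from the search for violated constraints.

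To make this search fast, we maintain every slack up to a constant factor. When the path parameter changes by a factor of $1+h$, only about $nh^2$ slacks change noticeably, and we find them with a heavy hitters sketch. This way of maintaining slacks comes from the linear programming algorithm of van den Brand, Lee, Sidford and Song \cite{BLSS20}, as do the dyadic schedule of queries and the use of exact answers to avoid adaptivity.

\subsubsection{Rank-one sketches of rank-one constraints}

The obstacle is that our variable is a $d\times d$ matrix $X$, with slacks such as $s_i=1-a_i^\top Xa_i$. A standard sketch \cite{CCF02} summarizes a group of rows by $\sum_i\pm a_ia_i^\top/s_i$. This summary has $d^2$ entries, which leads to a running time of $nd^2$. We instead store two vectors,
\[
p=\sum_i\sigma_ia_i/\sqrt{s_i}\qquad\text{and}\qquad q=\sum_i\sigma_i'a_i/\sqrt{s_i},
\]
for random signs $\sigma_i,\sigma_i'$, and we test a change $\Delta$ of $X$ by computing $p^\top\Delta q$. This resembles the aggregation of vectors in Valiant's algorithm for finding correlations \cite{Val15}.

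The test is polluted by the cross terms $a_i^\top\Delta a_j/\sqrt{s_is_j}$, which in general can be far larger than the diagonal terms. Our main observation is that they are small on the central path. If $t\ge1$ is the weight of the objective $\log\det X$, then optimality bounds the average of $a_ia_i^\top/s_i$ by $tX^{-1}$. The curvature of $\log\det$ gives $\|X^{-1/2}\Delta X^{-1/2}\|_F=O(h/\sqrt t)$. Together, these say that a typical cross term is $O(h\sqrt t)$, with no dependence on $d$. Groups can thus have about $1/(h\sqrt t)$ rows, and the $1/h$ searches at scale $h$ need about $n\sqrt t$ tests in total. We stop at $t\approx1/\eps$.

As in \cite{WY25}, we evaluate quadratic forms in batches. We need exact values, so we use the following theorem of Lotti and Romani. Here $\omega(1,1,k)$ is the exponent of multiplying a $d\times d$ matrix by a $d\times d^k$ matrix.

\begin{Theorem}[\cite{LR83}]\label{thm:fmm}
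We have $\lim_{k\to\infty}(\omega(1,1,k)-k)=1$. Hence there is $\kappa=\kappa(\delta)\ge2$ such that, for every $N$, products of shape $(N\times d)\cdot(d\times d)$ and $(d\times N)\cdot(N\times d)$ take $O(Nd^{1+\delta}+d^\kappa)$ operations.
\end{Theorem}

The second statement follows by cutting the long dimension into blocks of length $d^k$, since the exponent is symmetric in the three dimensions.

\subsubsection{High accuracy and semidefinite programs}

When $\eps<1/d$, we return to matrix summaries, but only for groups of at least $d$ rows. Smaller groups are evaluated directly by Theorem~\ref{thm:fmm}. This gives the exponent $3/2$. It does not use the curvature of $\log\det$, so it applies more widely.

\begin{Theorem}\label{thm:sdp}
Let $\mathcal D$ be a closed convex set of symmetric $d\times d$ matrices with a $\poly(d)$ time separation oracle. Suppose it contains the unit Frobenius ball and lies in the ball of radius $R$. Let $\|a_i\|_2\le1$, $\chi_i\in\{\pm1\}$, $\|C\|_F\le1$ and $\eps\in(0,1]$. A feasible solution of
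\[
\max\{\langle C,X\rangle: X\in\mathcal D,\ \chi_i\,a_i^\top Xa_i\le1\text{ for all }i\in[n]\}
\]
with additive error $\eps$ can be found in time $\tO(nd^{3/2+\delta}+\poly(d))$, with probability $1-1/\poly(n)$.
\end{Theorem}

After translation and scaling, this covers bounded semidefinite programs with rank-one inequality constraints and a known strictly feasible point. For tall inputs, it is faster than writing down the matrices $a_ia_i^\top$.

\subsection{Notation}

We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, and $Y=(1\pm\eta)X$ for $(1-\eta)X\preceq Y\preceq(1+\eta)X$. For a multiset $S$ of indices, $\E_S$ is the average over $i\in S$. Arithmetic operations, comparisons, square roots and logarithms of real numbers have unit cost.

\section{Fast algorithms}\label{sec:fast}

Fix $a_1,\dots,a_n\in\B$ and $\xi\in\{0,1\}$. For a point $x=(X,c)\in\mathbb S^d\times\R^d$, define
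\[
s_i(x)=1-a_i^\top Xa_i-\xi a_i^\top c,\qquad g(x)=\tr X+\|c\|_2^2,
\]
and let $K=\{x: X\succeq0,\ s_i(x)\ge0\text{ for all }i\}$. We always write $X$ and $Y$ for the matrix parts of points $x$ and $y$. This section proves the following theorem, from which Section~\ref{sec:applications} derives our results on ellipsoids.

\begin{Theorem}\label{thm:core}
Given $\eps\in(0,1]$ and $\Gamma\ge1$, with probability $1-1/\poly(n)$ we can find $x\in K$ with $X\succ0$ such that
\[
\tr(X^{-1}Y)\le d+\eps\qquad\text{for all $y\in K$ with $g(y)\le\Gamma$.}
\]
The time is \eqref{eq:time}, where $\tO$ hides powers of $L=\log(2nd\Gamma/\eps)$.
\end{Theorem}

Since $\log\mu\le\mu-1$, the conclusion implies $\log\det Y\le\log\det X+\eps$.

We now fix parameters. Let $G$ be the least power of two that is at least $d^{2\kappa}$ if $\eps\ge1/d$, and at least $d$ if $\eps<1/d$. Let $T$ be the least power of two that is at least $Gd^4$. Set
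\[
\alpha=\frac1{4\log_2(2T)},\qquad\eta=\frac{\eps}{100dT^2}.
\]
By repeating rows, we may assume that $n$ is a power of two and that $n\ge G$.

\subsection{Finding the slacks that change}

Our data structures store a \emph{scale} $\bar s_i>0$ for each row. A \emph{query} is a pair $(\Delta,w)\in\mathbb S^d\times\R^d$. For a query, let
\[
v_i=\frac{a_i^\top\Delta a_i+\xi a_i^\top w}{\bar s_i},\qquad v_{ij}=\frac{a_i^\top\Delta a_j}{\sqrt{\bar s_i\bar s_j}}.
\]
The answer is the set $\{i:|v_i|\ge\alpha\}$. Note that the query $y-x$ has $v_i=(s_i(x)-s_i(y))/\bar s_i$.

\begin{Definition}
A query is \emph{$(h,\beta)$-small} if there is a set $H\subseteq[n]$ such that
\[
|H|+\sum_{i\notin H}v_i^2\le nh^2\qquad\text{and}\qquad\sum_{i,j\notin H}v_{ij}^2\le n^2\beta^2 .
\]
We allow $\beta=\infty$.
\end{Definition}

The answer to such a query has at most $nh^2/\alpha^2$ elements. The data structures are not told $h$, $\beta$ or $H$.

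\begin{Lemma}\label{lem:trees}
There are two randomized data structures with the following guarantees, for any sequence of operations that is independent of their random bits.
\begin{enumerate}
\item The \emph{vector tree} answers an $(h,\beta)$-small query in expected time $\tO((h^2+\beta)nd^{1+\delta}+\poly(d))$. It changes $N$ scales in time $\tO(Nd)$.
\item The \emph{matrix tree} answers an $(h,\infty)$-small query in expected time $\tO(\min\{1,h^2G\}nd^{1+\delta}+\poly(d))$. It changes $N$ scales in time $\tO(\sqrt{Nn}\,d^{1+\delta})$ if $G\ge d^{2\kappa}$, and in time $\tO(\sqrt{Nn}\,d^{3/2})$ if $d\le G\le2d$.
\end{enumerate}
Building either tree costs as much as changing $n$ scales. Each answer is wrong with probability at most $e^{-CL}$, where $C$ is any desired constant.
\end{Lemma}

\begin{proof}
Both are complete binary trees, searched from the root as in \cite{CM05}. We identify a node $\nu$ with the set of rows below it. The vector tree has one row per leaf, in uniformly random order. The matrix tree has $G$ rows per leaf. Draw independent uniform signs $\sigma_i,\sigma_i'$, and let
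\[
p_\nu=\sum_{i\in\nu}\frac{\sigma_ia_i}{\sqrt{\bar s_i}},\quad
q_\nu=\sum_{i\in\nu}\frac{\sigma_i'a_i}{\sqrt{\bar s_i}},\quad
l_\nu=\sum_{i\in\nu}\frac{\sigma_i\sigma_i'a_i}{\bar s_i},\quad
M_\nu=\sum_{i\in\nu}\frac{\sigma_i\sigma_i'a_ia_i^\top}{\bar s_i}.
\]
The vector tree stores $p_\nu,q_\nu,l_\nu$, and the matrix tree stores $M_\nu,l_\nu$. Their respective test values are
\begin{align*}
Z_\nu&=p_\nu^\top\Delta q_\nu+\xi l_\nu^\top w=\sum_{i\in\nu}\sigma_i\sigma_i'v_i+\sum_{i\ne j\in\nu}\sigma_i\sigma_j'v_{ij},\\
Z_\nu&=\langle M_\nu,\Delta\rangle+\xi l_\nu^\top w=\sum_{i\in\nu}\sigma_i\sigma_i'v_i .
\end{align*}
Keep $k=\Theta(L)$ copies with independent signs, and call $\nu$ \emph{loud} if $|Z_\nu|\ge\alpha$ in some copy. To answer a query, test the root, and then test the children of each loud node found, one level at a time. Finally, compute $v_i$ exactly for the rows in the loud leaves found, and return those with $|v_i|\ge\alpha$.

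\emph{Correctness.} Suppose $i\in\nu$ and $|v_i|\ge\alpha$. Fix all signs other than $\sigma_i,\sigma_i'$. The average of $\sigma_i\sigma_i'Z_\nu$ over the four remaining choices is $v_i$, so one of these choices has $|Z_\nu|\ge\alpha$. Thus the answer is correct except with probability $2n(3/4)^k$.

\emph{Queries to the vector tree.} Consider the level whose nodes have $b$ rows. At most $|H|$ of these nodes meet $H$. For any other node, the products $\sigma_i\sigma_j'$ are orthonormal, so by Markov's inequality the node is loud with probability at most
\[
\frac k{\alpha^2}\Big(\sum_{i\in\nu}v_i^2+\sum_{i\ne j\in\nu}v_{ij}^2\Big).
\]
Two distinct rows share a node of this level with probability at most $b/n$. The expected number of loud nodes on the level is therefore at most
\[
\min\{n/b,\ \tO(nh^2+bn\beta^2)\}=\tO(nh^2+n\beta).
\]
We test all the required nodes of a level together, by stacking their vectors $p_\nu$ and multiplying by $\Delta$. The exact values $v_i$ are computed in the same way. Theorem~\ref{thm:fmm} gives the claimed time.

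\emph{Queries to the matrix tree.} There are no cross terms, so each level has $\tO(\min\{n/G,nh^2\})$ loud nodes in expectation. Testing a node takes $\tO(d^2)\le\tO(Gd)$ time. Evaluating the rows of all loud leaves in one batch takes $O(Gd^{1+\delta})$ time per leaf, plus $O(d^\kappa)$.

\emph{Changing scales.} In the vector tree, one change affects $\tO(1)$ vectors. In the matrix tree, a leaf with $N_\nu\ge1$ changed rows requires a product of shape $(d\times N_\nu)\cdot(N_\nu\times d)$ in each copy, and then $\tO(d^2)$ time to update its ancestors. By Cauchy--Schwarz, $\sum_\nu\sqrt{N_\nu}\le\sqrt{Nn/G}$. This also bounds the number of affected leaves.

If $G\ge d^{2\kappa}$, Theorem~\ref{thm:fmm} bounds the total by $\tO(Nd^{1+\delta}+d^\kappa\sqrt{Nn/G})=\tO(\sqrt{Nn}\,d^{1+\delta})$. If $d\le G\le2d$, split each product into $O(d^2/N_\nu^2)$ square products of size $N_\nu$. As $\omega<5/2$ \cite{CW90}, these take $O(d^2\sqrt{N_\nu})$ time, and the total is $\tO(\sqrt{Nn}\,d^{3/2})$.
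\end{proof}

\subsection{The sampled central path}

We use the following form of the Vapnik--Chervonenkis theorem.

\begin{Theorem}[\cite{VC71}]\label{thm:vc}
Let $z_1,\dots,z_n\in\R^D$, and let $S$ consist of $m$ independent uniform indices, for a suitable $m=O(\gamma^{-2}(D\log(2D/\gamma)+\log(1/p)))$. With probability $1-p$, for every open halfspace, the fraction of $i\in S$ and the fraction of $i\in[n]$ with $z_i$ in the halfspace differ by at most $\gamma$.
\end{Theorem}

Draw such a sample for $z_i=(a_ia_i^\top,a_i)$, with $\gamma=1/(dT^2)$ and $p=e^{-CL}$. Then $m=\tO(\poly(d))$. From now on we fix an $S$ for which the conclusion holds.

For $t,\rho>0$, let $x(t,\rho)$ be the minimizer over $K$ of
\[
F(x)=-\E_S\log s_i(x)-t\log\det X+\rho\,g(x).
\]
The minimizer exists and is unique, because $F$ is strictly convex and has compact sublevel sets in $K$. Its matrix part is positive definite and its sampled slacks are positive. Other slacks may be zero.

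We move the parameters in two stages, starting from $(t,\rho)=(1/d,32)$.
\begin{itemize}
\item In the first stage, each \emph{epoch} halves $\rho$ and keeps $t=1/d$. The stage ends once $\rho/t\le\eps/(4\Gamma)$.
\item In the second stage, each epoch doubles both $t$ and $\rho$. The stage ends once $t\ge4/\eps$.
\end{itemize}
There are $O(L)$ epochs, and we always have $1/d\le t\le8/\eps$ and $e^{-O(L)}\le\rho\le32$. An epoch has \emph{steps} $\tau=0,1,\dots,T$. Between consecutive steps, the moving parameters change by a factor of $2^{\pm1/T}$. Step $T$ of one epoch is step $0$ of the next.

\begin{Definition}
Let $x=x(t,\rho)$ be the minimizer at some step. A point $\tilde x$ is \emph{accurate} for that step if $s_i(\tilde x)>0$ for all $i\in[n]$, $s_i(\tilde x)=(1\pm\eta)s_i(x)$ for all $i\in S$, and $\tilde X=(1\pm\eta)X$.
\end{Definition}

\subsubsection{Bounds on the sampled rows}

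\begin{Lemma}\label{lem:optimality}
The point $x=x(t,\rho)$ satisfies, for every $y\in K$,
\begin{equation}\label{eq:vi}
\E_S\frac{s_i(y)}{s_i(x)}+t\tr(X^{-1}Y)+\rho\,g(x)\le1+td+\rho\,g(y).
\end{equation}
It also satisfies
\begin{equation}\label{eq:moment}
\E_S\frac{a_ia_i^\top}{s_i(x)}\preceq tX^{-1}.
\end{equation}
\end{Lemma}

\begin{proof}
For \eqref{eq:vi}, expand $\langle\nabla F(x),y-x\rangle\ge0$ and use $\langle\nabla g(x),y-x\rangle\le g(y)-g(x)$. For \eqref{eq:moment}, note that a short move from $x$ in the direction $(-uu^\top,0)$ stays in $K$. The derivative of $F$ in this direction is nonnegative, so $\E_S[(a_i^\top u)^2/s_i(x)]+\rho\|u\|_2^2\le t\,u^\top X^{-1}u$.
\end{proof}

For $r>0$, let $\psi(r)=r+1/r-2=(r-1)^2/r$. For points with positive sampled slacks, define
\[
J(x,y)=\E_S\,\psi\big(s_i(y)/s_i(x)\big).
\]
This is a convex function of $y$.

\begin{Lemma}\label{lem:stability}
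There is an absolute constant $C_0$ such that the following holds for $1/T\le h\le1$. Let $x$ and $y$ be accurate for two steps of one epoch that are at most $hT$ apart, and let $t$ be the parameter at the step of $x$. Then
\[
J(x,y)\le C_0h^2\qquad\text{and}\qquad t\,\|X^{-1/2}(Y-X)X^{-1/2}\|_F=O(h/\sqrt\eps).
\]
\end{Lemma}

\begin{proof}
Let $r_i=s_i(y)/s_i(x)$, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $X^{-1}Y$. We claim that
\[
\Phi:=\E_S\,\psi(r_i)+t\sum_j\psi(\mu_j)=O(h^2).
\]

First let $x=x(t,\rho)$ and $y=x(t',\rho')$ be the exact minimizers. Put $\lambda=\rho/\rho'\in[2^{-h},2^h]$ and $\lambda'=\lambda t'/t$. Add \eqref{eq:vi} to $\lambda$ times the corresponding inequality with $x$ and $y$ exchanged. The terms in $g$ cancel, leaving
\[
\E_S[r_i+\lambda/r_i]+t\sum_j(\mu_j+\lambda'/\mu_j)\le1+\lambda+td(1+\lambda').
\]
Subtracting $2\sqrt\lambda+2td\sqrt{\lambda'}$ from both sides gives
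\[
\sqrt\lambda\,\E_S\,\psi\big(r_i/\sqrt\lambda\big)+t\sqrt{\lambda'}\sum_j\psi\big(\mu_j/\sqrt{\lambda'}\big)\le(1-\sqrt\lambda)^2+td(1-\sqrt{\lambda'})^2 .
\]
In the first stage $td=1$ and $\lambda'=\lambda$. In the second stage $\lambda'=1$. So in both stages the right side is $O(h^2)$, and so is $\psi(\sqrt\lambda)+td\,\psi(\sqrt{\lambda'})$. The identity
\[
\psi(pq)+\psi(p/q)=\psi(p)\psi(q)+2\psi(p)+2\psi(q)
\]
shows that $\psi(pq)\le3\psi(p)+2\psi(q)$ when $q\in[1/2,2]$. Taking $q=\sqrt\lambda$ and $q=\sqrt{\lambda'}$ proves the claim for exact minimizers.

Next, note that
\[
\Phi+2+2td=\E_S[r_i+1/r_i]+t\tr(X^{-1}Y+Y^{-1}X).
\]
Replacing the minimizers by accurate points multiplies this by at most $(1+\eta)/(1-\eta)$. Hence $\Phi$ grows by $O(\eta(1+td))=O(T^{-2})$. This proves the claim, and with it the bound on $J$.

Finally, $(\mu-1)^2=\mu\psi(\mu)\le\psi(\mu)^2+2\psi(\mu)$. Therefore $t^2\sum_j(\mu_j-1)^2\le\Phi^2+2t\Phi=O(h^2/\eps)$.
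\end{proof}

\subsubsection{Bounds on all rows}

\begin{Lemma}\label{lem:transfer}
Let $x$ be accurate for a step with parameter $t$.
\begin{enumerate}
\item Let $h\ge1/T$, and let $y$ be any point, possibly outside $K$, with positive sampled slacks and $J(x,y)\le C_0h^2$. Then
\[
\sum_{i=1}^n\min\big\{1,(s_i(y)/s_i(x)-1)^2\big\}=O(nh^2).
\]
\item There is a set $H_x$ of at most $4n/T^2$ rows such that $\sum_{i\notin H_x}a_ia_i^\top/s_i(x)\preceq4tnX^{-1}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\ell$ be an affine function, and let $f_i=\min\{1,|\ell(z_i)/s_i(x)|^p\}$ with $p\in\{1,2\}$. The slack $s_i(x)$ is positive and is an affine function of $z_i$. So for $\theta\in(0,1)$, the set $\{i:f_i>\theta\}$ is the disjoint union of the two sets $\{i:\pm\ell(z_i)>\theta^{1/p}s_i(x)\}$, each cut out by a halfspace. Integrating Theorem~\ref{thm:vc} over $\theta$ gives
\begin{equation}\label{eq:transfer}
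\frac1n\sum_{i=1}^nf_i\le\E_Sf_i+\frac2{dT^2}.
\end{equation}

The first part follows by taking $\ell(z_i)=s_i(y)-s_i(x)$ and $p=2$, since $\min\{1,(r-1)^2\}\le2\psi(r)$ for $r>0$.

For the second part, let $b_i=X^{1/2}a_i/\sqrt{tdT^2s_i(x)}$ and $H_x=\{i:\|b_i\|_2>1\}$. By \eqref{eq:moment} and accuracy, $\E_S\,b_ib_i^\top\preceq2I/(dT^2)$. Applying \eqref{eq:transfer} to $f_i=\min\{1,\|b_i\|_2^2\}$, with $p=1$, gives $|H_x|\le4n/T^2$. Now let $u$ be a unit vector and apply it to $f_i=\min\{1,(u^\top b_i)^2\}$. No truncation occurs outside $H_x$, so $\sum_{i\notin H_x}(u^\top b_i)^2\le4n/(dT^2)$. This is the stated matrix inequality.
\end{proof}

We can now show that the queries we will make are small.

\begin{Lemma}\label{lem:small}
Let $x$ be accurate for step $\tau$, let $1/T\le h\le1$, and suppose that $s_i(x)=(1\pm\frac12)\bar s_i$ for all $i$.
\begin{enumerate}
\item If $J(x,y)\le C_0h^2$ and $J(x,y')\le C_0h^2$, then the query $y-y'$ is $(O(h),\infty)$-small.
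\item If $y$ and $y'$ are accurate for steps of the same epoch within $hT$ of $\tau$, then the query $y-y'$ is $(O(h),O(h/\sqrt\eps))$-small.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $r_i=s_i(y)/s_i(x)$ and $r_i'=s_i(y')/s_i(x)$, so that $|v_i|\le2|r_i-1|+2|r_i'-1|$. Let $H$ consist of the rows with $|r_i-1|>1$ or $|r_i'-1|>1$. The first part of Lemma~\ref{lem:transfer} gives $|H|+\sum_{i\notin H}v_i^2=O(nh^2)$, which proves the first part.

For the second part, the first applies by Lemma~\ref{lem:stability}. Add $H_x$ to $H$, which adds $O(nh^2)$ rows. Then $M=\sum_{i\notin H}a_ia_i^\top/\bar s_i$ satisfies $M\preceq8tnX^{-1}$. With $\Delta=Y-Y'$,
\[
\sum_{i,j\notin H}v_{ij}^2=\tr(M\Delta M\Delta)\le64\,t^2n^2\|X^{-1/2}\Delta X^{-1/2}\|_F^2=O(n^2h^2/\eps).
\]
The last step writes $\Delta=(Y-X)-(Y'-X)$ and uses Lemma~\ref{lem:stability}.
\end{proof}

\subsection{Taking one step}

A step is a convex program in $O(d^2)$ variables. We solve it with the ellipsoid method, and we consult the full list of constraints only at points close to the previous iterate $x'$. A \emph{check} receives a point $y$ with positive sampled slacks and $J(x',y)\le C_0/T^2$. It returns a row with $s_i(y)\le0$, or reports that there is none.

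\begin{Lemma}\label{lem:step}
Given a point $x'$ accurate for step $\tau-1$, a point accurate for step $\tau$ can be computed deterministically with $\tO(d^4)$ checks and $\tO(\poly(d))$ further time. A point accurate for the initial parameters can be computed in time $\tO(\poly(d))$.
\end{Lemma}

\begin{proof}
Let $F$ be the objective at step $\tau$, let $x$ be its minimizer, and let $\zeta=\eta^2/(4md)$.

We first show that it suffices to find $y$ with $Y\succ0$, all slacks positive, and $F(y)\le F(x)+\zeta$. Let $r_i=s_i(y)/s_i(x)$, and let $\mu_j$ be the eigenvalues of $X^{-1}Y$. Since $\langle\nabla F(x),y-x\rangle\ge0$ and $g$ is convex,
\[
F(y)-F(x)\ge\E_S[r_i-1-\log r_i]+t\sum_j(\mu_j-1-\log\mu_j).
\]
All terms are nonnegative, $t\ge1/d$, and $r-1-\log r>\eta^2/4$ whenever $|r-1|\ge\eta$. So such a $y$ is accurate.

We minimize $F$ over the convex set
\[
\mathcal C=\{y: Y\succ0,\ s_i(y)>0\text{ for all }i,\ J(x',y)\le C_0/T^2\}.
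\]
This set contains a ball of nearly optimal points. Indeed, let $\mathcal B$ be the ball of radius $1/8$ about $(I/4,0)$. Each of its points has matrix part between $0$ and $I$, all slacks in $[1/2,2]$, and $g\le d$. Let $U=(1-\theta)x+\theta\mathcal B$ with $\theta=\zeta\eps/(100d)$. Inequality \eqref{eq:vi} at $y=0$ and at $y=(I,0)$ gives
\[
1/s_i(x)\le m(1+td)\ \text{ for }i\in S,\qquad g(x)\le(1+td)/\rho,\qquad\tr X^{-1}\le34d^2 .
\]
Since $2\theta m(1+td)\le\eta$ and $34\theta d^2\le\eta$, every point of $U$ is accurate for step $\tau$. Hence $U\subseteq\mathcal C$ by Lemma~\ref{lem:stability}. Moreover, every $u\in U$ has
\[
F(u)-F(x)\le-(1+td)\log(1-\theta)+\rho\theta d\le\zeta .
\]
The ball $U$ has radius $e^{-O(L)}$, and by the bound on $g(x)$ it lies within distance $e^{O(L)}$ of the origin.

Run the central-cut ellipsoid method \cite{GLS88} from a ball of radius $e^{O(L)}$ that contains $U$. At a center $y$, test in order whether $Y\succ0$, whether the sampled slacks are positive, and whether $J(x',y)\le C_0/T^2$. If all three hold, make a check. Any failure gives a cut that retains $\mathcal C$. If there is no failure, then $y\in\mathcal C$, and we record $y$ and cut with $\nabla F(y)$. (If this gradient vanishes, $y$ is optimal and we stop.)

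The dimension is $O(d^2)$, so after $O(d^4L)$ iterations the current ellipsoid has smaller volume than $U$. Some $u\in U$ has then been cut off. This can only happen at a recorded point $y$ with $F(y)\le F(u)\le F(x)+\zeta$. We return the recorded point of least objective value.

For the initial parameters, $g(x)\le1/16$, so $g\le1/9$ on $U$. Replace the test on $J$ by the test $g(y)\le1/9$. Together with $Y\succ0$, it implies $s_i(y)\ge1-1/9-1/3>0$ for all $i$, so no checks are needed.
\end{proof}

\subsection{Full algorithm}

Algorithm~\ref{alg:main} combines these pieces.

\begin{algorithm}[ht]
\caption{Following the path with lazy slacks}
\label{alg:main}
\begin{algorithmic}[1]
\State Draw $S$, and compute a point $x_0$ accurate for $(t,\rho)=(1/d,32)$.
\For{each epoch}
  \State Set $\bar s_i\gets s_i(x_0)$ for all $i$. Build the matrix tree, and also the vector tree if $\eps\ge1/d$.\label{line:build}
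  \For{$\tau=1$ to $T$}
    \State Compute $x_\tau$ by Lemma~\ref{lem:step}. To check $y$, query the matrix tree with $y-x_{\tau-1}$ and evaluate $s_i(y)$ on the rows returned.\label{line:step}
    \State For each $j\ge0$ with $2^j\mid\tau$, make the query $x_\tau-x_{\tau-2^j}$. Use the vector tree if $\eps\ge1/d$, and the matrix tree otherwise.\label{line:dyadic}
    \State Set $\bar s_i\gets s_i(x_\tau)$ for all rows returned in Line~\ref{line:dyadic}, and update the trees.\label{line:reset}
  \EndFor
  \State $x_0\gets x_T$
\EndFor
\State \Return $x_0$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Consider the ideal run, in which every query is answered correctly and a check returns the least violated index. This run is determined by the input and $S$, so Lemma~\ref{lem:trees} applies to its operations. It makes $\tO(\poly(d))$ queries. By a union bound, the actual run coincides with it except with probability $e^{-\Omega(L)}$, where the constant in the exponent can be made as large as we like. We analyze the ideal run.

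\emph{Correctness.} We show by induction that after step $\tau$, the point $x_\tau$ is accurate and
\begin{equation}\label{eq:invariant}
s_i(x_\tau)=(1\pm\tfrac12)\bar s_i\qquad\text{for all }i.
\end{equation}
Assume this holds after step $\tau-1$. If $s_i(y)\le0$, then the query $y-x_{\tau-1}$ has $v_i\ge1/2\ge\alpha$. So the checks are correct, and $x_\tau$ is accurate by Lemma~\ref{lem:step}.

Now fix $i$, and let $\tau_0\le\tau$ be the last step at which $\bar s_i$ was set. The interval $[\tau_0,\tau]$ splits into at most $2\log_2(2T)$ intervals $[\tau'-2^j,\tau']$ with $2^j\mid\tau'$. Each was queried in Line~\ref{line:dyadic} while $\bar s_i$ had its present value, and row $i$ was not returned. The slack has therefore changed by at most $2\log_2(2T)\,\alpha\bar s_i=\bar s_i/2$, which proves \eqref{eq:invariant}.

At the final step, $1/t\le\eps/4$ and $\rho\Gamma/t\le\eps/4$. By \eqref{eq:vi}, the exact minimizer satisfies $\tr(X^{-1}Y)\le d+\eps/2$ for all $y\in K$ with $g(y)\le\Gamma$. For the accurate point that we return, the bound is $(d+\eps/2)/(1-\eta)\le d+\eps$.

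\emph{Running time.} Let $W=nd^{1+\delta}\min\{\eps^{-1/2},d^{1/2}\}$. There are $O(L)$ epochs, and all additive overheads sum to $\tO(\poly(d))$. It is enough to bound the remaining expected cost of one epoch by $\tO(W)$. Line~\ref{line:build} meets this bound by Theorem~\ref{thm:fmm} and Lemma~\ref{lem:trees}.

Each query in Line~\ref{line:step} is $(O(1/T),\infty)$-small, by the first part of Lemma~\ref{lem:small} with $y'=x=x_{\tau-1}$. A check thus costs $\tO(GT^{-2}nd^{1+\delta})$. An epoch makes $\tO(Td^4)$ checks. Since $T\ge Gd^4$, they cost $\tO(nd^{1+\delta})$ in total.

For Lines~\ref{line:dyadic} and~\ref{line:reset}, let $hT$ be the largest power of two dividing $\tau$. By the second part of Lemma~\ref{lem:small} with $x=x_{\tau-1}$, each of the $O(\log T)$ queries is $(O(h),O(h/\sqrt\eps))$-small. Together they return $N=\tO(nh^2)$ rows, whose new slacks take $\tO(nh^2d^{1+\delta})$ time to compute.
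\begin{itemize}
\item If $\eps\ge1/d$, the queries cost $\tO(h\eps^{-1/2}nd^{1+\delta})$. Updating both trees costs $\tO(\sqrt{Nn}\,d^{1+\delta})=\tO(hnd^{1+\delta})$.
\item If $\eps<1/d$, the queries cost $\tO(\min\{1,h^2d\}nd^{1+\delta})\le\tO(hnd^{3/2+\delta})$. Updating the matrix tree costs $\tO(hnd^{3/2})$.
\end{itemize}
In both cases the cost is $\tO(hW)$. Each of the $O(\log T)$ values of $h$ occurs for at most $1/h$ steps, so the epoch costs $\tO(W)$.

To turn the expected time into a worst-case bound, stop a run that exceeds twice the bound on its expectation, and make up to $O(L)$ attempts with fresh randomness for the trees.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Symmetric polytopes and enclosing ellipsoids}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
Change coordinates so that $A^\top A=I$. This takes a Cholesky factorization and two products covered by Theorem~\ref{thm:fmm}. Now $\|a_i\|_2\le1$. Take $\xi=0$. The ellipsoid $Y^{1/2}\B$ lies in $P$ exactly when $(Y,0)\in K$, and in that case $\tr Y=\sum_ia_i^\top Ya_i\le n$.

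Apply Theorem~\ref{thm:core} with $\Gamma=n$, and let $Q=X^{1/2}\B$. Since $Q^*$ is centered, we get $\vol(Q)\ge e^{-\eps/2}\vol(Q^*)$. For $u\in P$ we have $(uu^\top,0)\in K$, and so $u^\top X^{-1}u\le d+\eps$. This proves the first part.

For points $p_i\in\R^d$, we use the standard lifting $a_i=(p_i,1)\in\R^{d+1}$ \cite{KT93,Tod16}. Apply the first part to these rows. The polar of $Q$ is a centered ellipsoid that contains every $a_i$, and its volume is within $e^\eps$ of the minimum. Return its section by the hyperplane $u_{d+1}=1$.

To see that this works, consider a centered ellipsoid whose largest last coordinate is $b>1$. The ratio of the volume of its section to its own volume is $c_d(1-b^{-2})^{d/2}/b$, where $c_d$ depends only on $d$. This ratio is largest at $b=\sqrt{d+1}$, and every ellipsoid in the hyperplane is the section of a centered ellipsoid with this value of $b$. So the approximation factor is preserved.
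\end{proof}

\subsection{General polytopes}

When the center is unknown, we use the reduction of Khachiyan and Todd \cite{KT93} to problems with linear constraints. We include its short proof.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume $R\ge2$, and write $b_i(z)=1-a_i^\top z$. For $z\in P$, the ellipsoid $z+X^{1/2}\B$ lies in $P$ exactly when $a_i^\top Xa_i\le b_i(z)^2$ for all $i$. Let $(X^*,z^*)$ describe $Q^*$. We construct inscribed ellipsoids $(X_j,z_j)$ with $b_i(z_j)\ge2^{-j}$ for all $i$, starting from $(X_0,z_0)=(I,0)$.

In round $j$, consider the pairs $(X,c)$ with $X\succeq0$ and
\begin{equation}\label{eq:kt}
a_i^\top Xa_i\le b_i(z_j)\,b_i(z_j+c)\qquad\text{for all }i.
\end{equation}
Any such pair has $z_j+c\in P$. By the AM--GM inequality, $(X,z_j+c/2)$ is an inscribed ellipsoid, and $b_i(z_j+c/2)\ge2^{-j-1}$. In particular, $\tr X+\|c\|_2^2\le(d+4)R^2$.

Let $\hat a_i=2^{-j}a_i/b_i(z_j)$. Since $\B\subseteq P$, we have $\|\hat a_i\|_2\le\|a_i\|_2\le1$. Condition \eqref{eq:kt} says exactly that $(4^jX,2^jc)$ lies in the set $K$ for the rows $\hat a_i$ and $\xi=1$. Apply Theorem~\ref{thm:core} with $\Gamma=4^j(d+4)R^2$ and accuracy $\eps/2$. We obtain a pair $(X_{j+1},c)$ that maximizes $\log\det X$ subject to \eqref{eq:kt} up to an additive $\eps/2$. Set $z_{j+1}=z_j+c/2$.

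To measure progress, write $X_j=VV^\top$ and $X^*=V\Lambda V^\top$ with $\Lambda$ diagonal, and let $Y=V\Lambda^{1/2}V^\top$. By Cauchy--Schwarz,
\[
a_i^\top Ya_i\le\sqrt{a_i^\top X_ja_i\cdot a_i^\top X^*a_i}\le b_i(z_j)\,b_i(z^*).
\]
So $(Y,z^*-z_j)$ satisfies \eqref{eq:kt}, and $\det Y=\sqrt{\det X_j\det X^*}$. The gap $\gamma_j=\log\det X^*-\log\det X_j$ therefore obeys $\gamma_{j+1}\le\gamma_j/2+\eps/2$, with $\gamma_0\le2d\log R$.

After $\lceil\log_2(2d\log(R)/\eps)\rceil$ rounds the gap is at most $2\eps$, which gives \eqref{eq:volume}. In every round, $\log\Gamma=O(\log(dR/\eps))$, so the total time is \eqref{eq:time}.
\end{proof}

\subsection{Semidefinite programs}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
We run Algorithm~\ref{alg:main} with $d\le G\le2d$ and the matrix tree alone, on a different path. Points are now matrices $X$, with $s_i(X)=1-\chi_ia_i^\top Xa_i$ and $K=\{X\in\mathcal D:s_i(X)\ge0\text{ for all }i\}$. We sample for the vectors $z_i=\chi_ia_ia_i^\top$. The signs do not affect $|v_i|$, so the tree is unchanged.

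Let $\Lambda=(R^2+2)/\eps$ and $F=-\E_S\log s_i+\rho g$. In the first stage, $g(X)=\|X\|_F^2$, and we halve $\rho$ from $32$ until $\rho\le\zeta/(4\Lambda R)$. In the second stage, $g(X)=\|X\|_F^2-\Lambda\langle C,X\rangle$, and we double $\rho$ until it equals $1$. A point is accurate if it lies in $\mathcal D$, has positive slacks, and matches the sampled slacks of the minimizer up to $1\pm\eta$.

Inequality \eqref{eq:vi} holds with $t=0$. Deleting the terms in $t$ from their proofs gives the bound on $J$ in Lemma~\ref{lem:stability} and the first parts of Lemmas~\ref{lem:transfer} and~\ref{lem:small}. The cost analysis for the matrix tree uses nothing else.

In Lemma~\ref{lem:step}, replace the test $Y\succ0$ by the oracle for $\mathcal D$, and let $\mathcal B$ be the ball of radius $1/2$ about $0$. Inequality \eqref{eq:vi} at $y=0$ bounds the sampled slacks of the minimizer below by $1/(m(1+\Lambda R))$. Also, $F$ exceeds its minimum by $O(\theta\Lambda R)$ on $U$. So if $\theta$ is a small constant times $\zeta/(m\Lambda R)$, the same proof returns an accurate point whose value is within $\zeta/2$ of the minimum.

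At the change of stage, the two objectives differ by at most $\rho\Lambda R\le\zeta/4$ on $K$. The last point of the first stage is thus within $\zeta$ of optimal for the new objective, and so it is accurate for the start of the second stage.

At the end, $\rho=1$. If $X$ is the minimizer and $\tilde X$ is the output, then $g(\tilde X)\le g(X)+\zeta+\eta$. By \eqref{eq:vi}, $g(\tilde X)\le g(Y)+2$ for all $Y\in K$. Hence $\Lambda\langle C,Y-\tilde X\rangle\le R^2+2$, as required.
\end{proof}

\section{Future directions}

For dense tall polytopes and constant $\eps$, Theorem~\ref{thm:general} matches the time needed to read the input, up to $d^\delta$ and logarithmic factors. We do not achieve this at high accuracy. Our bound on the cross terms grows as $\sqrt t$, and once $t$ exceeds $d$ it no longer gives the vector tree any advantage.

\begin{Question}
Can \eqref{eq:volume} be achieved in time $\tO(nd^{1+\delta}+\poly(d))$, with only logarithmic dependence on $1/\eps$?
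\end{Question}

Our additive term has a large degree, which grows as $\delta$ decreases. Part of it comes from Theorem~\ref{thm:fmm}, and part from the ellipsoid method and uniform sampling. The algorithms are therefore of theoretical interest only, and we have not studied their bit complexity.

\begin{Question}
Can the volume be approximated to a constant factor in time $\tO(nd^{\omega-1})$ for all $n\ge d$?
\end{Question}

Finally, sums of many sparse rows are dense, so our sketches do not benefit from sparsity. We make no progress on the questions of \cite{WY25} about input sparsity time and about avoiding fast matrix multiplication.

\end{document}
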